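\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\p}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\te}{\theta}
\newcommand{\de}{\delta}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\HH}{\mathcal H}
\newcommand{\VV}{\mathcal V}
\newcommand{\FF}{\mathcal F}
\newcommand{\RR}{\mathcal R}
\newcommand{\NN}{\mathcal N}
\newcommand{\DD}{\mathcal D}
\newcommand{\PP}{\mathsf P}
\newcommand{\MM}{\mathsf M}
\newcommand{\bb}{\mathfrak b}
\newcommand{\dd}{\mathrm d}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem*{mta}{Theorem A}
\newtheorem*{mtb}{Theorem B}
\newtheorem*{mtc}{Theorem C}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
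\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{Tracking controllability of 3D primitive equations by a finite-dimensional heat source:\\ a sharp regularity threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the viscous and diffusive 3D primitive equations on the torus, with smooth sources and a control acting on ten Fourier modes of the temperature. Boulvard, Gao, and Nersesyan proved that the final state can be approximately prescribed in $L^2$. We determine how far this extends to the whole trajectory.

A continuous curve of velocity fields issued from the initial velocity can be followed in $L^2$, uniformly in time and with any accuracy, if and only if it satisfies the vertically averaged momentum equation. If such a curve is smooth, it can be followed in the H\"older space $C^{1/2}$. In particular, the baroclinic velocity can be made to follow an arbitrary smooth curve.

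The exponent $1/2$ is sharp. A smooth curve can be followed in $H^{1/2}$ only if it satisfies the momentum equation, up to a horizontal gradient, at every height. For smooth curves that satisfy the averaged equation but not this one, the least viscous dissipation needed for accuracy $\e$ in $L^2$ or $L^\infty$ is of exact order $\e^{-2}$. We also show that the ten modes give approximate controllability in every Sobolev space.
\end{abstract}

\tableofcontents
\setcounter{section}{-1}

\section{Introduction}\label{S:0}

The \emph{3D primitive equations} (PEs) describe a rotating stratified fluid in hydrostatic balance. Their mathematical theory goes back to Lions, Temam, and Wang~\cite{LTW}, and global strong solutions were constructed by Cao and Titi~\cite{CT}. In terms of the horizontal velocity $v$ and the temperature $\te$, they read
\begin{gather}
\p_t v+L_1v+B(v,v)+fv^\bot+\nabla p_s-\int_0^z\nabla\te\,\dd z'=h_1,\label{0.1}\\
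\p_t\te+L_2\te+B(v,\te)=h_2+\eta.\label{0.2}
\end{gather}
Here $(x,z)=(x_1,x_2,z)\in\T^3=\R^3/2\pi\Z^3$, the operators $\nabla$, $\diver$, $\Delta$ act in $x$ only, $p_s(t,x)$ is the surface pressure, $v^\bot=(-v_2,v_1)$, and
$$
L_i=-\nu_i\Delta-\mu_i\p_{zz},\quad B(v,\psi)=v\cdot\nabla\psi+w(v)\,\p_z\psi,\quad w(v)=-\int_0^z\diver v\,\dd z'.
$$
The numbers $\nu_i,\mu_i>0$ and $f\in\R$ are arbitrary. A bar denotes the mean in~$z$, so that $\bar v$ is the \emph{barotropic} and $v-\bar v$ the \emph{baroclinic} part of the velocity.

Let $\VV_1$ be the space of smooth fields $v:\T^3\to\R^2$ that are even in $z$, have zero mean over $\T^3$, and satisfy $\diver\bar v=0$. Let $\VV_2$ be the space of smooth functions that are odd in $z$. The closures of $\VV=\VV_1\times\VV_2$ in $L^2$ and $H^1$ are denoted by $H_1\times H_2$ and $V$. A \emph{smooth curve} is a $C^\infty$ function of $(t,x,z)$ that belongs to $\VV_1$ (or to $\VV$) for each $t$. Throughout the paper, $h=(h_1,h_2)\in\VV$ is fixed, $T>0$ is arbitrary, and $J_T=[0,T]$. By a \emph{control} we mean a piecewise constant function $\eta$ of time with values in the ten-dimensional space
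$$
\HH=\operatorname{span}\{\cos jx_i\sin z,\ \sin jx_i\sin z,\ \sin jz:\ i,j=1,2\}.
$$

Boulvard, Gao, and Nersesyan~\cite{BGN} proved that $\HH$-valued forces steer any initial state in $V$, in any time, into any $L^2$-neighbourhood of any target. We ask how much of the path can be prescribed as well.

There is an evident obstruction. Set
$$
\RR(v)=\p_tv+L_1v+B(v,v)+fv^\bot-h_1,
$$
and let $P$ be the two-dimensional Leray projection, applied at each height $z$. The temperature enters~\eqref{0.1} through a horizontal gradient. Hence, for every heat source, the velocity satisfies the \emph{level equation}
\begin{equation}\label{LV}
P\RR(v)=0.
\end{equation}
Its vertical mean is the \emph{barotropic equation}
\begin{equation}\label{BT}
\p_t\bar v-\nu_1\Delta\bar v+P\diver\overline{v\otimes v}=\bar h_1.
\end{equation}
Our first result says that \eqref{BT} is the only part of \eqref{LV} that survives in the energy norm.

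\begin{mta}
Let $u_0=(v_0,\te_0)\in V$, and consider the velocity components of all the solutions of \eqref{0.1}, \eqref{0.2} issued from $u_0$ and driven by $\HH$-valued controls. Their closure in $C(J_T,H_1)$ consists exactly of the curves $v^*\in C(J_T,H_1)$ with $v^*(0)=v_0$ that satisfy \eqref{BT} in the sense of distributions.
\end{mta}

If the baroclinic part is a given smooth curve, then \eqref{BT} is the 2D Navier--Stokes (NS) system for $\bar v$ with a smooth force, and it has a global solution. Thus ten scalar heat inputs can make the baroclinic velocity follow any smooth curve that starts from its initial value.

Controllability of fluids by finitely many modes was first proved by Agrachev and Sarychev~\cite{AS} and Shirikyan~\cite{Sh}. The closest results on whole trajectories are those of Nersesyan~\cite{N} for the 3D NS system, of Koike, Nersesyan, Rissel, and Tucsnak~\cite{KNRT} for incompressible flows carrying a scalar, and of Rissel and Tucsnak~\cite{RT} for systems with quadratic nonlinearities. There the state is tracked in the \emph{relaxation norm}, which measures only the time primitive of the error. For the NS system this restriction is unavoidable: the nonlinearity is continuous from $L^2$ to distributions, so a strong limit of trajectories still satisfies every unforced component of the equation. The results on temperature control of Boussinesq flows~\cite{NR,R} concern final states, and the recent papers~\cite{GK,LLL} on randomly forced PEs concern mixing. We know of no earlier tracking result for the PEs.

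For smooth curves, the approximation holds in a much stronger norm, and the temperature can be followed too. We denote by $\|\cdot\|_s$ the norm of $H^s(\T^3)$ and by $\|\cdot\|$ that of $L^2(\T^3)$.

\begin{mtb}
Let $u^*=(v^*,\te^*)$ be a smooth curve on $J_T$ such that $v^*$ satisfies~\eqref{BT}. For any $\e>0$, $q\in(0,1)$, and integer $k\ge3$, there is an $\HH$-valued control such that the solution $u=(v,\te)$ issued from $u^*(0)$ satisfies
\begin{equation}\label{0.5}
\sup_{t\in J_T}\|v-v^*\|_{C^{1/2}(\T^3)}+\int_0^T\|\te-\te^*\|_k^q\,\dd t+\|u(T)-u^*(T)\|_k<\e.
\end{equation}
If $v^*$ satisfies \eqref{LV}, then $C^{1/2}$ can be replaced by $H^k$.
\end{mtb}

We give two applications. First, the PEs are approximately controllable in every Sobolev space by $\HH$-valued controls (Corollary~\ref{C:Hk}). In~\cite{BGN}, controllability in $H^1$ required six more controls in the velocity equation, and the case of heating alone was left open. Second, a smooth solution of \eqref{BT} on a half-line can be followed for all $t\ge T$, with an error that decays at any prescribed rate (Corollary~\ref{C:infty}).

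The third result shows that both exponents in \eqref{0.5} are optimal and gives the cost of tracking.

\begin{mtc}
Let $u^*=(v^*,\te^*)$ be a smooth curve on $J_T$ such that $v^*$ does not satisfy~\eqref{LV}. There are $c,\e_0>0$, depending on $u^*$, $T$, and the equations, with the following properties. Let $\e\in(0,\e_0)$, and let $(v,\te)$ be the solution issued from $u^*(0)$ with an arbitrary heat source $\eta\in L^\infty(J_T,H_2)$.
\begin{itemize}
\item[(a)] We have $\|v-v^*\|_{L^2(J_T,H^{1/2})}\ge c$.
\item[(b)] If $\|v-v^*\|_{L^2(J_T,L^2)}\le\e$, then
$$
\int_0^T\|v\|_1^2\,\dd t\ge c\,\e^{-2},\qquad \int_0^T\|\eta\|\,\dd t\ge c\,\e^{-3}.
$$
\item[(c)] If $\eta$ is $\HH$-valued and $|v-v^*|\le\e$ on $J_T\times\T^3$, then
$$
\int_0^T\|\te\|\,\dd t\ge c\log\e^{-1}.
$$
\item[(d)] If $v^*$ satisfies \eqref{BT}, then there is an $\HH$-valued control for which $|v-v^*|\le\e$ on $J_T\times\T^3$ and $\sup_{t\in J_T}\|v\|_1^2\le c^{-1}\e^{-2}$.
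\end{itemize}
\end{mtc}

For example, let $h=0$ and let $v^*=(\cos z,0)$ be a steady shear flow. It satisfies \eqref{BT} but not \eqref{LV}. Heating can maintain it against viscosity and rotation with any accuracy in $C^{1/2}$. By~(a), this is impossible in $H^{1/2}$, and hence in $C^\alpha$ for $\alpha>1/2$, even if all the modes are heated. By~(c), one cannot take $q=1$ in~\eqref{0.5}. By (b) and (d), the least dissipation needed for accuracy~$\e$ is of order $\e^{-2}$. We do not claim that the rates $\e^{-3}$ and $\log\e^{-1}$ are optimal.

The mechanism is that the energy of the PEs does not contain the vertical velocity. A wave $\zeta$ with amplitude $\lambda^{-1/2}$ and horizontal frequency $\lambda$ has vertical velocity of size $\lambda^{1/2}$. It therefore carries a momentum flux $w(\zeta)\zeta$ of order one. We choose waves that are horizontal gradients, since those can be produced by buoyancy. Their flux moves momentum between heights and does not change its vertical mean.

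Several ingredients come from earlier work. Mean flows driven by waves or by travelling heat sources are classical in geophysics~\cite{LH,SW}. Boutros, Markfelder, and Titi use vertical Reynolds stresses in their convex integration scheme for the PEs~\cite{BMT2}, and they met the exponent $1/2$ in the different problem of energy conservation~\cite{BMT1}. Averaging of fast oscillations is the convexification step of~\cite{AS,Sh}, and we represent errors by stresses as De Lellis and Sz\'ekelyhidi do~\cite{DS}. Large temperature pulses and their commutators are taken from~\cite{BGN}; see also~\cite{GHM}. We divide each commutator into many small ones, a familiar device in nonholonomic control~\cite{SL}, in order to change the temperature while the velocity stays almost fixed.

Section~\ref{S:1} contains two perturbative results. Solutions of \eqref{LV} are tracked in Section~\ref{S:2}. Theorems~A and~B are proved in Section~\ref{S:3}, and Theorem~C in Section~\ref{S:4}. A saturation lemma and one of the perturbative results are established in Sections~\ref{S:5} and~\ref{S:6}.

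\subsubsection*{Notation}

The norms $\|\cdot\|_s$, $s\in\R$, are defined through Fourier coefficients, $\|\cdot\|_\infty$ is the norm of $L^\infty(\T^3)$, and $\lag\cdot,\cdot\rag$ is the scalar product of $L^2(\T^3)$.

\smallskip\noindent
For a curve $a$, we set $\|a\|_{T,s}=\sup_{t\in J_T}\|a(t)\|_s$.

\smallskip\noindent
$\mathbf e_1,\mathbf e_2$ is the standard basis of $\R^2$, and $[v,v']$ is the segment joining $v$ and $v'$.

\smallskip\noindent
$P$ multiplies the Fourier coefficients with horizontal frequency $m\ne0$ by the matrix $I-|m|^{-2}m\otimes m$ and leaves those with $m=0$ unchanged. We set $\bar PF=P\bar F$ and $\Pi F=F-\bar F+P\bar F$, so that $P\Pi=P$ and $\bar P\Pi=\bar P$.

\smallskip\noindent
The letters $C$ and $c$ stand for positive constants whose values may vary.

\section{Preliminaries on primitive equations}\label{S:1}

For $u=(v,\te)$, define $Lu=(L_1v,L_2\te)$ and
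\begin{gather*}
N(v)=\Pi\big(B(v,v)+fv^\bot\big),\qquad Q\te=-\Pi\int_0^z\nabla\te\,\dd z',\\
\NN(u)=\big(N(v)+Q\te,\,B(v,\te)\big).
\end{gather*}
Then \eqref{0.1}, \eqref{0.2} takes the form
\begin{equation}\label{1.1}
\dot u+Lu+\NN(u)=h+(0,\eta).
\end{equation}
For $v\in\VV_1$, the field $\bar v^\bot$ is a gradient and $\overline{B(v,v)}=\diver\overline{v\otimes v}$. Hence \eqref{BT} is the equation $\bar P\RR(v)=0$.

We use the following known facts~\cite{CT,P}; see also Proposition~1.1 in~\cite{BGN}. For $u_0\in V$ and $\eta\in L^\infty(J_T,H_2)$, Eq.~\eqref{1.1} has a unique solution in $C(J_T,V)\cap L^2(J_T,H^2)$ issued from $u_0$. If $\eta$ is a control, this solution is continuous in every $H^k$ for $t>0$, and also at $t=0$ when $u_0\in\VV$.

Looking at Fourier coefficients, we see that
\begin{equation}\label{1.2}
\|w(v)\|_{s-1}\le\|v\|_s,\qquad \|Q\te\|_{s-1}\le\|\te\|_s,\qquad s\in\R.
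\end{equation}
Multiplication is continuous from $H^{s-1}\times H^{s-1}$ to $H^{s-7/4}$ for $s\ge7/4$, and to $H^{s-1}$ for $s\ge3$. So, on bounded subsets of $H^s$, the maps $N$ and $\NN$ are Lipschitz with values in $H^{s-7/4}$ if $s\ge7/4$, and with values in $H^{s-1}$ if $s\ge3$. The semigroups $e^{-tL_i}$ are contractions in each $H^s$, the first one commutes with $P$ and $\bar P$, and
\begin{equation}\label{1.3}
\|e^{-tL_i}g\|_{s+\gamma}\le Ct^{-\gamma/2}\|g\|_s,\qquad \gamma\ge0,\quad 0<t\le T.
\end{equation}
Thus the theory of semilinear parabolic equations applies in $H^s$ for $s\ge7/4$ (Chapter~3 in~\cite{H}). Solutions depend continuously on the initial state in $C(J_T,H^s)$, and solutions with smooth data exist and remain smooth while their $H^s$-norm is bounded. By the singular Gronwall inequality we mean Lemma~7.1.1 in~\cite{H}.

\begin{proposition}\label{P:stab}
Let $\PP\in\{P,\bar P\}$, $s\ge7/4$, and $M>0$. There are $\de,C>0$ with the following property. If $a$ and $e=\PP e$ are smooth curves in $\VV_1$ such that
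$$
\|a\|_{T,s}\le M,\qquad d:=\|e\|_{L^9(J_T,H^{s-7/4})}\le\de,
$$
then there is a smooth curve $r$ satisfying
$$
\PP\RR(a+r)=\PP\RR(a)+e,\qquad r(0)=0,\qquad \|r\|_{T,s}\le Cd.
$$
If $e=0$ on $[T',T]$ for some $T'<T$, then $\|r(T)\|_k\le C'd$ for any $k$, where $C'$ depends on $a$, $k$, and $T'$, but not on $e$.
\end{proposition}

\begin{proof}
We solve, in the range of $\PP$, the problem
$$
\dot r+L_1r+\PP\big(N(a+r)-N(a)\big)=e,\qquad r(0)=0.
$$
Note that $t^{-7/8}\in L^{9/8}(J_T)$. As long as $\|r\|_s\le1$, Duhamel's formula gives
$$
\|r(t)\|_s\le Cd+C\int_0^t(t-t')^{-7/8}\|r(t')\|_s\,\dd t'.
$$
Hence $\|r(t)\|_s\le Cd$ by the singular Gronwall inequality. If $C\de<1$, the solution exists on $J_T$, and it is smooth.

For the last assertion, suppose that $\|r\|_{s'}\le C'd$ on $[t_1,T]$, where $s'\ge s$ and $T'\le t_1<T$. Duhamel's formula from time $t_1$ and \eqref{1.3}, with $\gamma=1/8$ and $\gamma=15/8$, give $\|r\|_{s'+1/8}\le C''d$ on $[(t_1+T)/2,T]$. After finitely many steps we reach $H^k$.
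\end{proof}

For $\xi\in\VV_2$, define a map $\Psi_\xi:\VV\to\VV$ by
$$
\Psi_\xi(v,\te)=\big(v-Q\xi,\ \te-L_2\xi-B(v-\tfrac12Q\xi,\xi)\big).
$$
The next result is a version of a limit in Proposition~1.2 of~\cite{BGN} that is uniform in time and holds in higher norms. Its proof is in Section~\ref{S:6}.

\begin{proposition}\label{P:pulse}
Let $k\ge3$, $u_0\in\VV$, and $\xi\in\VV_2$. Let $u_\de$ be the solution of~\eqref{1.1} with $\eta=0$ issued from $u_0+(0,\de^{-1}\xi)$. Then, for small $\de>0$,
$$
\sup_{0\le t\le1}\|u_\de(\de t)-(0,\de^{-1}\xi)-\Psi_{t\xi}(u_0)\|_k\le C\de^{1/2}.
$$
\end{proposition}

\section{Tracking of solutions of the level equation}\label{S:2}

\subsection{Fast motions and the result}

In this section, an integer $k\ge3$ and a number $q\in(0,1)$ are fixed. We prove the last assertion of Theorem~B.

\begin{theorem}\label{T:level}
Let $u^*=(v^*,\te^*)$ be a smooth curve with $P\RR(v^*)=0$. For any $\e>0$, there is a control such that the solution issued from $u^*(0)$ satisfies
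$$
\|v-v^*\|_{T,k}+\int_0^T\|\te-\te^*\|_k^q\,\dd t+\|\te(T)-\te^*(T)\|_k<\e.
$$
\end{theorem}

The control consists of short corrections, during which we must know where the velocity is.

\begin{definition}\label{D:fast}
Let $u_0,u_1\in\VV$ and $K\subset\VV_1$. We write $u_0\to_Ku_1$ if, for any $\e>0$, there are $\tau\in(0,\e)$ and a control on $[0,\tau]$ such that the solution issued from $u_0$ satisfies
$$
\sup_{0\le t\le\tau}\dist_{H^k}(v(t),K)<\e,\quad \int_0^\tau\|\te\|_k^q\,\dd t<\e,\quad \|u(\tau)-u_1\|_k<\e.
$$
\end{definition}

The relation $\to_K$ is transitive. Indeed, choose the control for the second motion first. By continuous dependence, the three inequalities remain true for initial states in an $H^k$-neighbourhood of the intermediate point, and the first motion can be made to end in that neighbourhood. It is also clear that the set $\{u_1:u_0\to_Ku_1\}$ is closed in $\VV$ for the $H^k$-norm.

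\begin{proposition}\label{P:fast}
If $(v,\te),(v',\te')\in\VV$ and $Pv=Pv'$, then
$$
(v,\te)\to_{[v,v']}(v',\te').
$$
\end{proposition}

\begin{proof}
Let $\FF$ be the set of $\xi\in\VV_2$ such that $(v,\te)\to_{\{v\}}(v,\te+\lambda\xi)$ for all $\lambda\in\R$ and $(v,\te)\in\VV$. It is a vector space, closed in $\VV_2$ for the $H^k$-norm.

{\it Step 1. $\HH\subset\FF$.} Let $\xi\in\HH$, and apply the control $\tau^{-1}\xi$ on $[0,\tau]$, starting from $u_0\in\VV$. Set $y(t)=u(t)-u_0-(0,t\tau^{-1}\xi)$. As long as $\|y\|_k\le1$, the function $\dot y+Ly$ is bounded in $H^{k-7/4}$, uniformly in $\tau$. By~\eqref{1.3}, $\|y\|_k\le C\tau^{1/8}$ on $[0,\tau]$ for small $\tau$. The inclusion follows.

{\it Step 2. Pulses.} We claim that
\begin{equation}\label{2.1}
(v,\te)\to_{[v,v-Q\xi]}\Psi_\xi(v,\te)\quad\text{for }\xi\in\FF,\ (v,\te)\in\VV.
\end{equation}
Fix a small $\de>0$. Add $\de^{-1}\xi$ to the temperature, let the system evolve with $\eta=0$ for a time $\de$, and subtract $\de^{-1}\xi$. By Proposition~\ref{P:pulse}, the velocity stays within $C\de^{1/2}$ of $[v,v-Q\xi]$, the final state is within $C\de^{1/2}$ of $\Psi_\xi(v,\te)$, and the integral of $\|\te\|_k^q$ is at most $C\de^{1-q}$. Since $\xi\in\FF$, the addition and the subtraction can be replaced by controlled motions at the price of further errors, and a further time, of at most $\de$. As in the proof of transitivity, the last control is chosen first. Letting $\de\to0$, we get \eqref{2.1}.

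{\it Step 3. Small commutators.} Let $\xi_1,\xi_2\in\FF$. Apply to $(v,\te)$ the maps $\Psi_{\xi_1}$, $\Psi_{\xi_2}$, $\Psi_{-\xi_1}$, $\Psi_{-\xi_2}$ in this order. The velocity returns to $v$ and the terms with $L_2$ cancel. The temperature changes by
\begin{multline*}
-B(v-\tfrac12Q\xi_1,\xi_1)-B(v-Q\xi_1-\tfrac12Q\xi_2,\xi_2)\\
+B(v-\tfrac12Q\xi_1-Q\xi_2,\xi_1)+B(v-\tfrac12Q\xi_2,\xi_2),
\end{multline*}
which equals
\begin{equation}\label{2.2}
\bb(\xi_1,\xi_2)=B(Q\xi_1,\xi_2)-B(Q\xi_2,\xi_1).
\end{equation}
Now perform this loop $n$ times with the pair $n^{-1/2}\lambda\xi_1$, $n^{-1/2}\xi_2$. By \eqref{2.1},
$$
(v,\te)\to_{K_n}\big(v,\te+\lambda\bb(\xi_1,\xi_2)\big),
$$
where $K_n$ is the $H^k$-ball of radius $Cn^{-1/2}$ centred at $v$. As $n$ is arbitrary, $\bb(\xi_1,\xi_2)\in\FF$. By Lemma~\ref{L:sat}, the space $\FF$ contains all trigonometric polynomials in $\VV_2$. Hence $\FF=\VV_2$.

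{\it Step 4. Conclusion.} If $Pv=Pv'$, then $v-v'=\nabla\psi$, where $\psi$ is smooth, even in $z$, and has zero mean in $x$. Since $\Delta\bar\psi=\diver(\bar v-\bar v')=0$, we have $\bar\psi=0$. Therefore $v-v'=Q\xi$ with $\xi=-\p_z\psi\in\VV_2$. We use \eqref{2.1} to reach the velocity $v'$, and then the equality $\FF=\VV_2$ to reach the temperature $\te'$.
\end{proof}

\subsection{Proof of Theorem \ref{T:level}}

Let us set
$$
r=v-v^*,\qquad g=(I-P)r,\qquad D(t)=\|g(t)\|_k+\|\te(t)-\te^*(t)\|_k.
$$
We begin with two estimates whose constants do not depend on the control. Both $v$ and $v^*$ satisfy \eqref{LV}, so
$$
\p_tPr+L_1Pr+P\big(N(v^*+Pr+g)-N(v^*)\big)=0,\qquad Pr(0)=0.
$$
As in Proposition~\ref{P:stab}, it follows that, for small $\de>0$ and any $t\in J_T$,
\begin{equation}\label{2.3}
\|g\|_k\le4\de\ \text{ on }[0,t]\quad\Longrightarrow\quad\|r\|_k\le C_0\de\le1\ \text{ on }[0,t].
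\end{equation}
Next, suppose that $\eta=0$, $\|r\|_k\le1$, and $D\le1$ on $[t_0,t]$. Then $(\p_t+L)(u-u^*)$ is bounded in $H^{k-7/4}$ on that interval. Duhamel's formula gives
\begin{equation}\label{2.4}
D(t)\le D(t_0)+C_1(t-t_0)^{1/8}.
\end{equation}

Fix a small $\de$ and define $\tau_0$ by $C_1\tau_0^{1/8}=\de$. Assume that the control has been constructed on $[0,t_0]$, that $\|g\|_k\le3\de$ there, and that $D(t_0)\le\de$. This holds for $t_0=0$. Take $\eta=0$ until $t_1=\min(t_0+\tau_0,T)$. By \eqref{2.3}, \eqref{2.4}, and continuity, $D\le2\de$ on $[t_0,t_1]$. If $t_1=T$, we stop.

If $t_1<T$, we apply Proposition~\ref{P:fast} to the initial state $u(t_1)$ and the target $(v(t_1)-g(t_1),\te^*(t_1))$. Every point $a$ of the corresponding segment satisfies $\|(I-P)(a-v^*(t_1))\|_k\le2\de$. If the accuracy in Definition~\ref{D:fast} is fine enough, the motion ends at a time $t_2<T$, and
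$$
\sup_{[t_1,t_2]}\|g\|_k\le3\de,\qquad D(t_2)\le\de,\qquad\int_{t_1}^{t_2}\|\te-\te^*\|_k^q\,\dd t\le\de\tau_0.
$$
We then repeat the construction from $t_2$.

The process stops after at most $T/\tau_0$ corrections. The resulting solution satisfies
$$
\|r\|_{T,k}\le C_0\de,\qquad D(T)\le2\de,\qquad\int_0^T\|\te-\te^*\|_k^q\,\dd t\le T(2\de)^q+T\de.
$$
Since $\de$ is arbitrarily small, the theorem is proved.\qed

\section{Tracking of solutions of the barotropic equation}\label{S:3}

\subsection{Relaxation}

Let $\PP\in\{P,\bar P\}$. For a function of an auxiliary phase $\sigma\in\T$, we denote by $\MM$ its mean in $\sigma$. A \emph{$\PP$-wave} is a family $\zeta(t,\sigma)\in\VV_1$, smooth in $(t,\sigma,x,z)\in J_T\times\T\times\T^3$, such that $\PP\zeta=0$ and $\MM\zeta=0$. Its \emph{defect} with respect to a smooth curve $v^*$ is
$$
e=\PP\big(\RR(v^*)+\MM B(\zeta,\zeta)\big).
$$
A wave with a small defect produces an exact solution of $\PP\RR(v)=0$. It is essential that the constants below do not depend on the wave.

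\begin{proposition}\label{P:relax}
Let $v^*$ be a smooth curve and $s\in\{7/4,2\}$. There are $\de_0,C>0$ with the following property. For any $\e\in(0,1)$ and $k\ge3$, there are $C'>0$ and a function $\chi\in C_c^\infty((0,T),[0,1])$ such that, if $\zeta$ is any $\PP$-wave whose defect satisfies $d:=\|e\|_{T,s-7/4}\le\de_0$, then the equation $\PP\RR(v)=0$ has a smooth solution of the form
$$
v(t)=v^*(t)+\chi(t)\zeta(t,\omega t)+r(t),\qquad\omega>0,
$$
where
$$
r(0)=0,\qquad\|r\|_{T,s}\le Cd+\e,\qquad\|r(T)\|_k\le C'd+\e.
$$
\end{proposition}

\begin{proof}
{\it Step 1. Cut-off.} If $\chi=1$ outside a set of small measure, then the curve $(\chi^2-1)\PP\RR(v^*)$ is small in $L^9(J_T,H^k)$. By Proposition~\ref{P:stab} in $H^k$, we can fix $\chi$ and a smooth curve $a_1$ such that
$$
\PP\RR(a_1)=\chi^2\PP\RR(v^*),\qquad a_1(0)=v^*(0),\qquad\|a_1-v^*\|_{T,k}\le\e/2.
$$
Neither of them depends on $\zeta$.

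{\it Step 2. Removal of the defect.} Apply Proposition~\ref{P:stab} in $H^s$ to the curves $a_1$ and $-\chi^2e$, with $M=\|v^*\|_{T,s}+1$. This determines $\de_0$ and $C$ independently of $\e$ and $k$. Since $\chi$ vanishes near $T$, we obtain a smooth curve $a$ with $a(0)=v^*(0)$,
$$
\|a-a_1\|_{T,s}\le Cd,\qquad\|a(T)-a_1(T)\|_k\le C'd,
$$
and $\PP\big(\RR(a)+\MM B(\zeta_1,\zeta_1)\big)=0$, where $\zeta_1=\chi\zeta$.

{\it Step 3. Averaging.} The projection $\PP$ annihilates all derivatives of $\zeta_1$. Hence $\PP\RR\big(a+\zeta_1(t,\omega t)\big)=Z(t,\omega t)$, where
$$
Z=\PP\big(\RR(a)+B(a,\zeta_1)+B(\zeta_1,a)+B(\zeta_1,\zeta_1)+f\zeta_1^\bot\big).
$$
By Step~2, $\MM Z=0$, so $\Gamma(t,\sigma)=\int_0^\sigma Z(t,\sigma')\,\dd\sigma'$ is periodic in $\sigma$. The curves
$$
a_\omega(t)=a(t)+\zeta_1(t,\omega t)-\omega^{-1}\Gamma(t,\omega t),\qquad\omega\ge1,
$$
start from $v^*(0)$ and are bounded in $C(J_T,H^k)$. The $\sigma$-derivative of $\Gamma$ cancels~$Z$, so $\|\PP\RR(a_\omega)\|_{T,k}=O(\omega^{-1})$. For large $\omega$, Proposition~\ref{P:stab} gives a smooth solution of $\PP\RR(v)=0$ with $v(0)=v^*(0)$ and $\|v-a_\omega\|_{T,k}=O(\omega^{-1})$. It remains to take $\omega$ large enough, depending on $\zeta$.
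\end{proof}

\subsection{Small waves with prescribed momentum flux}

The following construction is the main point of the paper.

\begin{proposition}\label{P:wave}
Let $v^*$ be a smooth solution of \eqref{BT}. There is $C>0$ such that, for any integers $n\ge1$ and $\kappa\ge3$, there is a $P$-wave $\zeta$ satisfying, for all $t$ and~$\sigma$,
\begin{equation}\label{3.1}
\|\zeta\|_\infty\le C\kappa^{-1/2},\qquad\|\zeta\|_{C^{1/2}}\le Cn^{-1/2},\qquad\|\zeta\|_{C^1}\le C(2^n\kappa)^{1/2},
\end{equation}
whose defect with respect to $v^*$ satisfies
\begin{equation}\label{3.2}
\|e\|_{T,\gamma}\le C\kappa^{\gamma-1/2},\qquad0\le\gamma\le1.
\end{equation}
\end{proposition}

\begin{proof}
{\it Step 1. Vertical profiles.} Let $F=P\RR(v^*)$. This field is even in $z$, and $\bar F=0$ by \eqref{BT}. Hence $G=\int_0^zF\,\dd z'$ is odd and periodic in $z$, so it vanishes at $z=0$ and $z=\pi$. For $j=1,2$, set
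$$
\varrho=(\sin^2z+\kappa^{-2})^{1/2},\qquad\varphi_j=2\int_0^zG_j\,\varrho^{-2}\,\dd z',\qquad A_j=e^{i\varphi_j}\sin z.
$$
The function $\varphi_j$ is smooth, even, and periodic in $z$, and $A_j$ is odd.

Below, $\alpha$ is a horizontal multi-index, $\beta\ge0$ is an integer, and constants may depend on them but not on $\kappa$ or $n$. We have
\begin{equation}\label{3.3}
|\nabla^\alpha\p_z^\beta G|+|\p_z^\beta\sin z|\le C\varrho^{1-\beta},\qquad|\p_z^\beta\varrho^{-2}|\le C\varrho^{-2-\beta}.
\end{equation}
It follows that $|\nabla^\alpha\p_z^\beta\varphi_j|\le C\varrho^{-\beta}$ for $\beta\ge1$, and that
$|\nabla^\alpha\varphi_j|\le C\int_\T\varrho^{-1}\dd z\le C\log\kappa$. By the chain and Leibniz rules,
\begin{equation}\label{3.4}
|\nabla^\alpha\p_z^\beta A_j|\le C(\log\kappa)^{|\alpha|}\varrho^{1-\beta}.
\end{equation}

{\it Step 2. The wave.} For $l=1,\dots,n$ and $j=1,2$, let $\lambda_l=2^l\kappa$ and
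\begin{gather*}
\Phi_{lj}=\lambda_l^{-3/2}\operatorname{Re}\big(A_j\,e^{i\lambda_lx_j+i(2l+j)\sigma}\big),\\
\zeta_{lj}=\nabla\p_z\Phi_{lj},\qquad\zeta=n^{-1/2}\sum_{l,j}\zeta_{lj}.
\end{gather*}
Each $\zeta_{lj}$ is a horizontal gradient, is even in $z$, and has zero mean in $z$ and in $\sigma$. Thus $\zeta$ is a $P$-wave. Since $\log\kappa\le\lambda_l$ and $\varrho^{-1}\le\kappa\le\lambda_l$, inequality \eqref{3.4} gives
$$
\|\zeta_{lj}\|_\infty\le C\lambda_l^{-1/2},\qquad\|\zeta_{lj}\|_{C^1}\le C\lambda_l^{1/2}.
$$
This yields the first and third bounds in \eqref{3.1}. As the $\lambda_l$ form a geometric sequence, the increment of $\zeta$ between two points at distance $d$ is at most
$$
Cn^{-1/2}\sum_l\min\big(\lambda_l^{-1/2},\,d\lambda_l^{1/2}\big)\le Cn^{-1/2}d^{1/2}.
$$
We also have $\|\zeta\|_\infty\le Cn^{-1/2}$, so the second bound holds.

{\it Step 3. The mean force.} Because $\zeta$ is a horizontal gradient, $\zeta\cdot\nabla\zeta=\frac12\nabla|\zeta|^2$, and this term is annihilated by $P$. Moreover, $w(\zeta_{lj})=-\Delta\Phi_{lj}$, and the positive integers $2l+j$ are distinct. Therefore
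$$
P\,\MM B(\zeta,\zeta)=\frac1n\sum_{l,j}PW_{lj},\qquad W_{lj}=-\MM\big(\Delta\Phi_{lj}\,\nabla\p_z^2\Phi_{lj}\big).
$$
Denote complex conjugation by a dagger and set $D=\nabla+i\lambda_l\mathbf e_j$. Then
\begin{align*}
W_{lj}&=-\tfrac12\lambda_l^{-3}\operatorname{Re}\big((D\cdot DA_j)^\dagger\,D\p_z^2A_j\big)\\
&=-\tfrac12\operatorname{Im}\big(A_j^\dagger\,\p_z^2A_j\big)\mathbf e_j+W_{lj}'.
\end{align*}
The components of $W'_{lj}$ are fixed linear combinations of the real and imaginary parts of
$$
\lambda_l^{-|\alpha|-|\alpha'|}\,\nabla^\alpha A_j^\dagger\;\nabla^{\alpha'}\p_z^2A_j,\qquad1\le|\alpha|+|\alpha'|\le3.
$$
By \eqref{3.4}, we have $\|W'_{lj}\|_\infty\le C\kappa^{-1}\log\kappa$ and $\|W'_{lj}\|_{C^1}\le C\log\kappa$. For the main term,
$$
\tfrac12\operatorname{Im}\big(A_j^\dagger\,\p_z^2A_j\big)=\tfrac12\p_z\big(\sin^2z\;\p_z\varphi_j\big)=F_j-\kappa^{-2}\p_z\big(G_j\varrho^{-2}\big).
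$$
Hence the defect is
$$
e=PE+\frac1n\sum_{l,j}PW'_{lj},\qquad E=\kappa^{-2}\p_z\big(G\varrho^{-2}\big).
$$
By \eqref{3.3}, $|E|+|\nabla E|+\kappa^{-1}|\p_zE|\le C(\kappa\varrho)^{-2}$. Since $\int_\T(\kappa\varrho)^{-4}\dd z\le C\kappa^{-1}$, we obtain \eqref{3.2} for $\gamma=0$ and $\gamma=1$. The other cases follow by interpolation.
\end{proof}

\subsection{Proof of Theorem B}

The last assertion is Theorem~\ref{T:level}. To prove \eqref{0.5}, let $\e\in(0,1)$, and take the constants of Proposition~\ref{P:relax} with $\PP=P$ and $s=2$. In Proposition~\ref{P:wave}, choose $n$ so large that $\|\zeta\|_{C^{1/2}}\le\e$ for every $\kappa$. By \eqref{3.2}, the number $d=\|e\|_{T,1/4}$ is $O(\kappa^{-1/4})$, so we can choose $\kappa$ such that $d\le\de_0$ and $(C+C')d\le\e$.

Recall that $H^2(\T^3)\subset C^{1/2}(\T^3)$. Proposition~\ref{P:relax} gives a smooth solution $v^\sharp$ of \eqref{LV} with
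$$
v^\sharp(0)=v^*(0),\qquad\sup_{t\in J_T}\|v^\sharp-v^*\|_{C^{1/2}}+\|v^\sharp(T)-v^*(T)\|_k\le C_2\e,
$$
where $C_2$ is an absolute constant. Applying Theorem~\ref{T:level} to the curve $(v^\sharp,\te^*)$ completes the proof.\qed

\subsection{Proof of Theorem A}

We first allow an error in the barotropic equation. It is compensated by a baroclinic perturbation whose size is the square root of the error.

\begin{proposition}\label{P:stress}
Let $u^*=(v^*,\te^*)$ be a smooth curve, and let $R(t,x)$ be a smooth field of positive definite symmetric $2\times2$ matrices such that
\begin{equation}\label{3.5}
\bar P\RR(v^*)+P\diver R=0.
\end{equation}
For any $\e>0$ and $k\ge3$, there is a control such that the solution issued from $u^*(0)$ satisfies $\|u(T)-u^*(T)\|_k<\e$ and
$$
\sup_{t\in J_T}\|v-v^*\|_X\le C\sup_{t\in J_T}\|R^{1/2}\|_X+\e\quad\text{for }X=L^2\text{ and }X=C^{1/2},
$$
where $C$ is an absolute constant.
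\end{proposition}

\begin{proof}
The field
$$
\zeta=2\cos\sigma\;R^{1/2}(\mathbf e_1\cos z+\mathbf e_2\cos2z)
$$
is a $\bar P$-wave with $\|\zeta\|_X\le C\|R^{1/2}\|_X$ and $\MM\,\overline{\zeta\otimes\zeta}=R$. Its defect is zero by~\eqref{3.5}. Proposition~\ref{P:relax}, with $\PP=\bar P$ and $s=2$, gives a smooth solution $v^*+\chi\zeta+r$ of \eqref{BT} issued from $v^*(0)$, with $\|r\|_{T,2}$ and $\|r(T)\|_k$ arbitrarily small. We apply Theorem~B to this curve and $\te^*$.
\end{proof}

For a divergence-free field $g$ on $\T^2$ with zero mean, set
$$
\DD g=\nabla\Delta^{-1}g+(\nabla\Delta^{-1}g)^{\mathsf T}.
$$
This matrix is symmetric, $\diver\DD g=g$, and $\|\DD g\|_{s+1}\le C\|g\|_s$. Note also that \eqref{3.5} is unchanged if a scalar function times the identity is added to $R$.

\begin{proof}[Proof of Theorem A]
Every solution satisfies \eqref{BT}, and this equation passes to the limit in $C(J_T,H_1)$. Conversely, let $v^*\in C(J_T,H_1)$ be a distributional solution of \eqref{BT} with $v^*(0)=v_0$. Let $(v^0,\te^0)$ be the solution of \eqref{1.1} with $\eta=0$ issued from $u_0$, and let $t_n=T/n$. Then $(v^0,\te^0)(t_n)\in\VV$, and $v^0(t_n)\to v_0$ in $H^1$.

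{\it Step 1. Regularization.} Let $\mathsf S_n$ be the Fej\'er means on $\T^3$. They are Fourier multipliers of finite rank, map $H_1$ into $\VV_1$, and converge strongly to the identity in $L^1$ and in every $H^s$. By \eqref{BT},
\begin{equation}\label{3.6}
\p_t\mathsf S_n\bar v^*-\nu_1\Delta\mathsf S_n\bar v^*+P\diver\mathsf S_n\overline{v^*\otimes v^*}=\mathsf S_n\bar h_1,
\end{equation}
so $\mathsf S_n\bar v^*$ is of class $C^1$ in time. We approximate the finitely many Fourier coefficients involved by smooth functions of time. This gives a smooth curve $c_n$ with $c_n(0)=\mathsf S_nv_0$ and a smooth symmetric matrix field $W_n(t,x)$ such that
$$
\|c_n-\mathsf S_nv^*\|_{T,1}+\|\p_t(\bar c_n-\mathsf S_n\bar v^*)\|_{T,0}+\|W_n-\mathsf S_n\overline{v^*\otimes v^*}\|_{T,0}\le n^{-1}.
$$
Let $a_n=c_n+v^0(t_n)-\mathsf S_nv_0$. Then $a_n(0)=v^0(t_n)$ and $\|a_n-\mathsf S_nv^*\|_{T,1}\to0$. In particular, $a_n\to v^*$ in $C(J_T,H_1)$. Comparing with \eqref{3.6}, we see that the smooth divergence-free field
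$$
g_n=\p_t\bar a_n-\nu_1\Delta\bar a_n+P\diver W_n-\bar h_1
$$
tends to zero in $C(J_T,H^{-1})$.

{\it Step 2. The stress.} With $|\cdot|$ denoting the Frobenius norm, set
$$
R_n^0=W_n-\overline{a_n\otimes a_n}-\DD g_n,\qquad R_n=R_n^0+\big(|R_n^0|^2+n^{-2}\big)^{1/2}I.
$$
Then $R_n$ is smooth and positive definite, and $\bar P\RR(a_n)+P\diver R_n=0$. Both $W_n$ and $\overline{a_n\otimes a_n}$ converge to $\overline{v^*\otimes v^*}$ in $C(J_T,L^1)$. Thus $R_n\to0$ in $C(J_T,L^1)$, and $R_n^{1/2}\to0$ in $C(J_T,L^2)$.

Apply Proposition~\ref{P:stress} to the curve $(a_n,\te^0(t_n))$. We obtain controls for which the velocities of the solutions issued from $(v^0,\te^0)(t_n)$ converge to $v^*$ in $C(J_T,H_1)$. Delay these controls by $t_n$ and take $\eta=0$ on $[0,t_n]$. The solutions now start from $u_0$. Their velocities still converge to $v^*$, by the uniform continuity of $v^*$ and $v^0$.
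\end{proof}

\subsection{Applications}

Condition \eqref{3.5} can be met for every smooth curve $v^*$. Indeed, suppose that $\|\bar P\RR(v^*)\|_{T,2}\le\gamma$, where $\gamma>0$. Since $H^3(\T^2)\subset C^1(\T^2)$, for a large absolute constant $C_3$ the matrix $R=C_3\gamma I-\DD\bar P\RR(v^*)$ is at least $\gamma I$. It satisfies \eqref{3.5} and
\begin{equation}\label{3.7}
\sup_{t\in J_T}\|R^{1/2}\|_{C^1}\le C\gamma^{1/2}.
\end{equation}

\begin{corollary}\label{C:Hk}
For any $u_0\in V$, $u_1\in\VV$, $T>0$, $\e>0$, and $k\ge0$, there is an $\HH$-valued control such that the solution issued from $u_0$ satisfies $\|u(T)-u_1\|_k<\e$.
\end{corollary}

\begin{proof}
We may assume that $k$ is an integer and $k\ge3$. Take $\eta=0$ on $[0,T/2]$, so that $u(T/2)\in\VV$. On $[T/2,T]$, apply Proposition~\ref{P:stress} to the affine curve joining $u(T/2)$ to $u_1$.
\end{proof}

\begin{corollary}\label{C:infty}
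Let $v^*$ be a smooth solution of \eqref{BT} on $[T,\infty)$, where $T>0$, and let $\e:[T,\infty)\to(0,\infty)$ be continuous. For any $u_0\in V$, there is an $\HH$-valued control on $[0,\infty)$ such that the solution issued from $u_0$ satisfies
$$
\|v(t)-v^*(t)\|_{C^{1/2}}<\e(t)\quad\text{for all }t\ge T.
$$
\end{corollary}

\begin{proof}
Let $t_n=T+n$, $n\ge0$. Suppose that $y=v(t_n)-v^*(t_n)$ satisfies $\|y\|_4\le\de_n\le1$. On $[t_n,t_{n+1}]$, the curve $a=v^*+(t_{n+1}-t)y$ satisfies $\|\bar P\RR(a)\|_2\le C_n\de_n$, with $C_n$ independent of $y$. Apply Proposition~\ref{P:stress} and \eqref{3.7} to $(a,\te(t_n))$. For any $\de_{n+1}>0$, we get a control such that
$$
\sup_{[t_n,t_{n+1}]}\|v-v^*\|_{C^{1/2}}\le C_n'\de_n^{1/2},\qquad\|v(t_{n+1})-v^*(t_{n+1})\|_4\le\de_{n+1},
$$
where $C'_n$ does not depend on $u(t_n)$, $\de_n$, or $\de_{n+1}$. Choose all the $\de_n$ in advance so that $C'_n\de_n^{1/2}<\min_{[t_n,t_{n+1}]}\e$. The induction is started by Corollary~\ref{C:Hk}.
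\end{proof}

\section{Lower bounds and their optimality}\label{S:4}

In this section we prove Theorem~C. We set $r=v-v^*$. All constants are independent of $\eta$ and $\e$, and $\e_0$ is reduced when necessary.

{\it Step 1. Proof of (a).} Let $F=P\RR(v^*)$, which is not identically zero. Choose $\chi\in C_c^\infty(0,T)$ so that $\phi=\chi F$ satisfies $\int_0^T\lag F,\phi\rag\,\dd t=1$. Since $\phi=P\phi$ and $v$ satisfies \eqref{LV},
$$
-1=\int_0^T\big\lag\p_tr+L_1r+fr^\bot+B(v^*,r)+B(r,v^*)+B(r,r),\phi\big\rag\,\dd t.
$$
By integration by parts and \eqref{1.2} with $s=0$, the terms linear in $r$ are bounded by $C\|r\|_{L^2(J_T,L^2)}$. For the quadratic term, we use \eqref{1.2} with $s=1/2$:
\begin{align*}
|\lag B(r,r),\phi\rag|&=|\lag B(r,\phi),r\rag|\\
&\le C\|r\|^2+\|w(r)\|_{-1/2}\,\|r\cdot\p_z\phi\|_{1/2}\le C\|r\|_{1/2}^2.
\end{align*}
Thus $X=\|r\|_{L^2(J_T,H^{1/2})}$ satisfies $1\le C(X+X^2)$, which proves~(a).

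{\it Step 2. Proof of (b).} From (a) and the inequality $\|r\|_{1/2}^2\le\|r\|\,\|r\|_1$ we get
\begin{equation}\label{4.1}
\|r\|_{L^2(J_T,H^1)}\ge c\,\e^{-1}.
\end{equation}
This gives the first bound. The function $r$ vanishes at $t=0$ and satisfies
\begin{equation}\label{4.2}
\dot r+L_1r+\Pi\big(B(v,r)+B(r,v^*)+fr^\bot\big)+Q\te=-\Pi\RR(v^*).
\end{equation}
We multiply by $r$ and use the equality $\lag B(v,r),r\rag=0$ and \eqref{1.2}:
$$
\|r\|^2_{L^2(J_T,H^1)}\le C\e\big(1+\|r\|_{L^2(J_T,H^1)}+\|\te\|_{L^2(J_T,H^1)}\big).
$$
In view of \eqref{4.1}, $\|\te\|_{L^2(J_T,H^1)}\ge c\,\e^{-3}$. The energy estimate for \eqref{0.2} reads
$$
\|\te\|_{L^2(J_T,H^1)}\le C\big(1+\|\eta\|_{L^1(J_T,L^2)}\big),
$$
and the second bound follows.

{\it Step 3. Proof of (c).} Write $\te=\te_1+\te_2$, where $\te_1$ is the orthogonal projection of $\te$ onto $\HH$. All norms of $\te_1$ are equivalent. By the bound $\|w(r)\|_{L^4}\le C\|\nabla r\|_{L^4}$ and the Gagliardo--Nirenberg inequality,
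$$
\|B(r,r)\|\le C\|r\|_{W^{1,4}}^2\le C\|r\|_\infty\|r\|_2\le C\e\|L_1r\|.
$$
Moreover, $|\lag Q\te_1,L_1r\rag|=|\lag L_1Q\te_1,r\rag|\le C\|\te_1\|$. Multiplying \eqref{4.2} by $L_1r$, we obtain, for small $\e$,
$$
\frac{\dd}{\dd t}\lag L_1r,r\rag\le C\big(1+\|r\|_1^2+\|\te_2\|_1^2+\|\te_1\|\big).
$$
Next, multiply \eqref{0.2} by $\te_2$. As $\eta$ and $L_2\te_1$ belong to $\HH$, and $\lag B(v,\te_2),\te_2\rag=0$, we have
$$
\frac{\dd}{\dd t}\|\te_2\|^2+c\|\te_2\|_1^2\le C(1+\|\te_1\|)(1+\|r\|_1)\|\te_2\|.
$$
So, for a large fixed $\Lambda$, the function $Y=1+\lag L_1r,r\rag+\Lambda\|\te_2\|^2$ satisfies $\dot Y\le C(1+\|\te_1\|)Y$. By \eqref{4.1}, used with $C\e$ in place of $\e$, and Gronwall's inequality,
$$
c\,\e^{-2}\le\sup_{t\in J_T}Y\le C\exp\Big(C\int_0^T\|\te_1\|\,\dd t\Big).
$$
Since $\|\te_1\|\le\|\te\|$, this proves~(c).

{\it Step 4. Proof of (d).} Take the wave of Proposition~\ref{P:wave} with $n=1$ and $\kappa$ large. Its defect satisfies $\|e\|_{T,0}\le C\kappa^{-1/2}$. Apply Proposition~\ref{P:relax} with $\PP=P$, $s=7/4$, and accuracy $\kappa^{-1/2}$. By \eqref{3.1} and the embedding $H^{7/4}\subset L^\infty$, we get a smooth solution $v^\sharp$ of \eqref{LV}, issued from $v^*(0)$, such that
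$$
\sup_{t\in J_T}\|v^\sharp-v^*\|_\infty\le C\kappa^{-1/2},\qquad\|v^\sharp\|_{T,1}\le C\kappa^{1/2},
$$
with $C$ independent of $\kappa$. By Theorem~\ref{T:level}, the same bounds, with $2C$ in place of $C$, hold for the velocity of a controlled solution issued from $u^*(0)$. It remains to take $\kappa=\lceil4C^2\e^{-2}\rceil$.\qed

\section{Saturation}\label{S:5}

The following lemma is a form of Proposition~5.3 in~\cite{BGN}. We include a short proof. Recall that $\bb$ is defined by \eqref{2.2}.

\begin{lemma}\label{L:sat}
Let $\FF\subset\VV_2$ be a vector space such that $\HH\subset\FF$ and $\bb(\FF,\FF)\subset\FF$. Then $\FF$ contains all trigonometric polynomials in $\VV_2$.
\end{lemma}

\begin{proof}
We replace $\FF$ by its complexification and extend $\bb$ bilinearly. For $m\in\Z^2$ and $j\in\Z$, let $E_{m,j}=e^{im\cdot x}\sin jz$. For $j\ge1$,
$$
QE_{m,j}=ij^{-1}m\,e^{im\cdot x}\cos jz,\qquad w(QE_{m,j})=j^{-2}|m|^2E_{m,j}.
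$$
Setting $a=|m|^2$, $b=|n|^2$, and $c=m\cdot n$, we deduce that, for $j,l\ge1$,
\begin{align}
2\bb(E_{m,j},E_{n,l})={}&\Big(\frac{al}{j^2}-\frac{bj}{l^2}-\frac cj+\frac cl\Big)E_{m+n,j+l}\nonumber\\
&+\Big(\frac{al}{j^2}+\frac{bj}{l^2}+\frac cj+\frac cl\Big)E_{m+n,j-l}.\label{5.1}
\end{align}
Call $m$ \emph{full} if $E_{m,j}\in\FF$ for all $j\ge1$. We must show that every $m$ is full.

{\it Step 1.} For $n=0$ and $l=1$, the right-hand side of \eqref{5.1} is equal to $aj^{-2}(E_{m,j+1}+E_{m,j-1})$. Hence $m\ne0$ is full as soon as $E_{m,1}\in\FF$. In particular, $\pm\mathbf e_1$, $\pm\mathbf e_2$, $\pm2\mathbf e_1$, and $\pm2\mathbf e_2$ are full.

{\it Step 2.} For $m=-n=\mathbf e_1$ and $l=1$, the first coefficient in \eqref{5.1} is $(1+j)(j^{-2}-1)$, which is non-zero for $j\ge2$. Since $\sin z$ and $\sin2z$ belong to $\FF$, induction on $j$ shows that $0$ is full.

{\it Step 3.} Let $m$ and $n$ be full. Taking $(j,l)=(2,1)$ and $(j,l)=(1,2)$, we find that $\FF$ contains
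\begin{gather*}
(a-8b+2c)E_{m+n,3}+(a+8b+6c)E_{m+n,1},\\
(8a-b-2c)E_{m+n,3}-(8a+b+6c)E_{m+n,1}.
\end{gather*}
The determinant of the coefficients is $-4(a-b)(4a+4b+17c)$. If it is non-zero, then $m+n$ is full by Step~1.

This is the case when $a\ne b$ and $c\ge0$. We obtain first all the points of the two axes, and then all the points $(m_1,0)+(0,m_2)$ with $|m_1|\ne|m_2|$. Finally, if $|m_1|=|m_2|\ne0$, we write $(m_1,m_2)=(2m_1,m_2)+(-m_1,0)$. For this pair, $a-b=4m_1^2$ and $4a+4b+17c=-10m_1^2$, so the determinant is again non-zero.
\end{proof}

\section{Proof of Proposition \ref{P:pulse}}\label{S:6}

Let $(a(t),b(t))=\Psi_{t\xi}(u_0)$ for $t\in[0,1]$. This smooth curve does not depend on~$\de$ and satisfies
$$
\dot a=-Q\xi,\qquad\dot b=-L_2\xi-B(a,\xi).
$$
Write $u_\de(\de t)=(a+r,\ \de^{-1}\xi+b+\vartheta)$. Then $r(0)=0$, $\vartheta(0)=0$, and
\begin{align*}
\de^{-1}\dot r+L_1r&=N(a)-N(a+r)-Q\vartheta+g,\\
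\dot\vartheta+\de L_2\vartheta&=-B(r,\xi)+\de\big(h_2-L_2b-B(a+r,b+\vartheta)\big),
\end{align*}
where $g=h_1-L_1a-N(a)-Qb$ is smooth and independent of $\de$.

We work on the maximal interval on which $\|r\|_k+\|\vartheta\|_k\le1$. Take the scalar products in $H^k$ of the two equations with $r$ and $\vartheta$, respectively. By \eqref{1.2} and the product estimates in $H^{k-1}$,
\begin{align*}
\de^{-1}\frac{\dd}{\dd t}\|r\|_k^2+c\|r\|_{k+1}^2&\le C(\|r\|_k+\|\vartheta\|_k)\|r\|_{k+1}+C\|r\|_k,\\
\frac{\dd}{\dd t}\|\vartheta\|_k^2+c\,\de\|\vartheta\|_{k+1}^2&\le C\|r\|_{k+1}\|\vartheta\|_k+C\de\|\vartheta\|_{k+1}.
\end{align*}
We add these inequalities and absorb the $H^{k+1}$-norms by Young's inequality. The function $Y=\de^{-1}\|r\|_k^2+\|\vartheta\|_k^2$ then satisfies
$$
\dot Y\le C\big(\|r\|_k+\|\vartheta\|_k^2+\de\big)\le C(Y+\de),
$$
where we used $\|r\|_k\le\de+\de^{-1}\|r\|_k^2$. As $Y(0)=0$, we get $Y\le C\de$. For small~$\de$, the maximal interval is therefore all of $[0,1]$, and $\|r\|_k+\|\vartheta\|_k\le C\de^{1/2}$ on it.\qed

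\addcontentsline{toc}{section}{Bibliography}
\begin{thebibliography}{KNRT25}

\bibitem[AS06]{AS} A.~A. Agrachev and A.~V. Sarychev. Controllability of 2D Euler and Navier--Stokes equations by degenerate forcing. \emph{Comm. Math. Phys.}, 265, 2006.

\bibitem[BGN23]{BGN} P.-M. Boulvard, P.~Gao, and V.~Nersesyan. Controllability and ergodicity of 3D primitive equations driven by a finite-dimensional force. \emph{Arch. Ration. Mech. Anal.}, 247, 2023. arXiv:2010.05976.

\bibitem[BMT23]{BMT1} D.~W. Boutros, S.~Markfelder, and E.~S. Titi. On energy conservation for the hydrostatic Euler equations: an Onsager conjecture. \emph{Calc. Var. Partial Differential Equations}, 62:219, 2023.

\bibitem[BMT24]{BMT2} D.~W. Boutros, S.~Markfelder, and E.~S. Titi. Nonuniqueness of generalised weak solutions to the primitive and Prandtl equations. \emph{J. Nonlinear Sci.}, 34, 2024. arXiv:2305.14505.

\bibitem[CT07]{CT} C.~Cao and E.~S. Titi. Global well-posedness of the three-dimensional viscous primitive equations of large scale ocean and atmosphere dynamics. \emph{Ann. of Math.}, 166, 2007.

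\bibitem[DS13]{DS} C.~De Lellis and L.~Sz\'ekelyhidi, Jr. Dissipative continuous Euler flows. \emph{Invent. Math.}, 193, 2013.

\bibitem[GHM18]{GHM} N.~Glatt-Holtz, D.~Herzog, and J.~Mattingly. Scaling and saturation in infinite-dimensional control problems with applications to stochastic partial differential equations. \emph{Ann. PDE}, 4, 2018.

\bibitem[GK26]{GK} P.~Gao and S.~Kuksin. Long-time behaviour of dynamical systems driven by bounded mixing noises. arXiv:2607.05981.

\bibitem[Hen81]{H} D.~Henry. \emph{Geometric Theory of Semilinear Parabolic Equations}. Lecture Notes in Math. 840, Springer, 1981.

\bibitem[KNRT25]{KNRT} K.~Koike, V.~Nersesyan, M.~Rissel, and M.~Tucsnak. Relaxation enhancement by controlling incompressible fluid flows. arXiv:2506.22233.

\bibitem[LH68]{LH} R.~S. Lindzen and J.~R. Holton. A theory of the quasi-biennial oscillation. \emph{J. Atmos. Sci.}, 25, 1968.

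\bibitem[LLL26]{LLL} Q.~Lin, R.~Liu, and K.~Lu. Spectral gap for the stochastic primitive equations under degenerate Brownian forcing. arXiv:2610.05814.

\bibitem[LTW92]{LTW} J.-L. Lions, R.~Temam, and S.~Wang. New formulations of the primitive equations of atmosphere and applications. \emph{Nonlinearity}, 5, 1992.

\bibitem[Ner15]{N} V.~Nersesyan. Approximate controllability of Lagrangian trajectories of the 3D Navier--Stokes system by a finite-dimensional force. \emph{Nonlinearity}, 28, 2015.

\bibitem[NR24]{NR} V.~Nersesyan and M.~Rissel. Global controllability of Boussinesq flows by using only a temperature control. arXiv:2404.09903.

\bibitem[Pet06]{P} M.~Petcu. On the three-dimensional primitive equations. \emph{Adv. Differential Equations}, 11, 2006.

\bibitem[Ris25]{R} M.~Rissel. Controllability of Boussinesq flows driven by finite-dimensional and physically localized forces. arXiv:2506.19764.

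\bibitem[RT25]{RT} M.~Rissel and M.~Tucsnak. Approximate tracking controllability of systems with quadratic nonlinearities. arXiv:2511.12634.

\bibitem[Shi06]{Sh} A.~Shirikyan. Approximate controllability of three-dimensional Navier--Stokes equations. \emph{Comm. Math. Phys.}, 266, 2006.

\bibitem[SL91]{SL} H.~J. Sussmann and W.~Liu. Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories. In \emph{Proc. 30th IEEE Conference on Decision and Control}, 1991.

\bibitem[SW69]{SW} G.~Schubert and J.~A. Whitehead. Moving flame experiment with liquid mercury: possible implications for the Venus atmosphere. \emph{Science}, 163, 1969.

\end{thebibliography}

\end{document}
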